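# How Stock-Outs Determine the Complexity of Non-Parametric Choice Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the availability of products over time governs the cost of fitting a distribution over rankings to choice data. The standard estimation methods share a combinatorial subproblem that is NP-hard in general. We classify this subproblem under every restriction on the availability histories of individual products that is preserved when a period is dropped from the data. Exactly three cases occur, and four explicit patterns tell them apart. For instances of size $N$, the subproblem is polynomial, or has complexity $N^{\Theta(\log N)}$ under the Exponential Time Hypothesis, or is NP-hard. A matching trichotomy holds unconditionally for the size of the smallest linear programming formulation of the choice polytope. For example, estimation is polynomial when each product is sold during one arbitrary window of time. If each product may also be out of stock for a single period, it becomes quasi-polynomial. If that stock-out may have any length, it becomes NP-hard.

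## 1 Introduction

A non-parametric choice model explains sales by a probability distribution over rankings of the products. Such models assume very little about substitution, but they are expensive to fit, because the standard methods repeatedly solve an NP-hard problem over rankings. Ho-Nguyen and Kılınç-Karzan [10] isolated this common subproblem and solved it when the assortments overlap along a path. They also asked for more general structures that make it tractable.

A firm that collects data over time rarely designs the overlaps between its assortments. Overlaps arise because products are launched, run out, are restocked and are withdrawn. From this point of view, the path case describes products that stay on the shelf for at most two consecutive periods. This suggests a question: *which rules on the availability of a single product keep estimation tractable?* We next make this question precise.

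### Non-Parametric Choice Models

Let $[n]=\{1,\dots,n\}$ be the set of items and $S_n$ the set of their rankings. In period $j\in[m]$ the firm offers an assortment $\mathcal A_j\subseteq[n]$. Item 1 is the no-buy option and is always offered. The other items are called *products*. We put $N=\sum_j|\mathcal A_j|$ and assume that every item is offered at least once, so that $n,m\le N$.

For $\sigma\in S_n$ and $i\in\mathcal A_j$, let $a_{ij}(\sigma)=1$ if $\sigma$ ranks $i$ first in $\mathcal A_j$, and $a_{ij}(\sigma)=0$ otherwise. The choice probabilities of all non-parametric models form the *choice polytope*
$$X=\operatorname{conv}\{a(\sigma):\sigma\in S_n\}\subseteq\mathbb R^N.$$
Estimation seeks the point of $X$ closest to the observed frequencies $p$. Given scores $y\in\mathbb R^N$, the combinatorial subproblem is
$$\max_\sigma\{\langle y,a(\sigma)\rangle:\ \sigma\in S_n\}.\tag{1}$$

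### Availability Regimes

The *availability set* of item $i$ is $T_i=\{j:i\in\mathcal A_j\}$. Its *history* is the indicator word of $T_i$ in $\{0,1\}^m$. A *regime* is a set $L$ of binary words that is closed under deleting letters. An *$L$-instance* is a sequence of assortments in which the history of every product lies in $L$. The closure requirement says that discarding a period from an $L$-instance leaves an $L$-instance.

### Literature

Estimation of non-parametric models was developed by Farias et al. [5] and by van Ryzin and Vulcano [18], who proved the subproblem NP-hard. The disjoint and path cases are solved in [10, Section 5.3]. The closest later work is that of Jagabathula and Rusmevichientong [12]. They solve (1) by dynamic programming on a choice graph, which handles nested and laminar collections, among others. Sturt [17] exploits nested assortments, and a fixed number of assortments, in robust assortment optimization. These results give sufficient conditions for tractability. For arbitrary assortments, $X$ has a flow formulation of exponential size, due to Fiorini [6], on which the recent algorithms of Chang et al. [2] build. Dürr et al. [3] study orderings of intervals with a different objective, a function of the exposed lengths.

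Several of our tools have antecedents elsewhere. Our polynomial decomposition adapts Cartesian trees [19], and we turn dynamic programs into linear programs following Martin et al. [15]. The intermediate case was suggested by results showing that sparse crossing structures on a circle can have unbounded, but only logarithmic, treewidth [1, 9]. Our lower bound uses a layout reminiscent of layered wheels [16]. It embeds a constraint problem on logarithmically many variables, in the spirit of Kisfaludi-Bak [14].

### Our Contributions

1. We determine the complexity of (1) for every regime. We know of no earlier classification of this kind, and of no earlier case of intermediate complexity in choice estimation.

2. We show that the same three cases govern the size of linear programming (LP) formulations of $X$. This part uses no complexity assumption.

3. We give one dynamic program that attains the upper bounds in all polynomial and quasi-polynomial regimes. For products with a single selling window, we also give a simple $O(m^2N)$ recursion. This case already contains the disjoint, path and nested cases above.

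### Outline

Section 2 fixes notation and lists the results we use. Section 3 states the trichotomy. Section 4 presents the algorithms, and Section 5 the lower bounds. Section 6 discusses open questions. All proofs appear in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $0^h$ for a run of $h$ zeros and $0^*$ for a run of any length, possibly empty, and similarly for ones. A *subsequence* of a word is obtained by deleting letters.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in an LP whose feasible set projects onto $P$. It does not increase on passing to a face or a linear image. Our algorithms for (1) only add and compare scores, and we count these as unit operations. Constants in asymptotic notation may depend on $L$.

### 2.2 Known Results

**(F1)** Under the Exponential Time Hypothesis (ETH), 3-colorability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$ [11].

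**(F2)** The correlation polytope $\operatorname{conv}\{\xi\xi^\top:\xi\in\{0,1\}^\nu\}$ has extension complexity at least $1.5^\nu$ [13]. There are $\nu$-vertex graphs whose stable set polytopes have extension complexity $2^{\Omega(\sqrt\nu)}$ [7].

**(F3)** Choice probabilities on all non-empty subsets of $[n]$ come from a distribution over rankings if and only if
$$\sum_{\mathcal B\supseteq\mathcal A}(-1)^{|\mathcal B\setminus\mathcal A|}\,\mathbb P[i\mid\mathcal B]\ge0\qquad\text{for all } i\in\mathcal A\subseteq[n].$$
The sum is then the probability that the items ranked before $i$ are exactly those outside $\mathcal A$ [4, 6].

**(F4)** Suppose a convex body is given by a membership oracle, a ball inside it and a ball containing it. Then a linear function can be maximized over it to any accuracy, in oracle time polynomial in the dimension and in the encoding lengths of the balls, the function and the accuracy [8, Section 4.3].

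## 3 A Trichotomy for the Combinatorial Subproblem

The classification depends on four families of histories:
$$H_1=0^*10^*10^*,\qquad H_2=1^*0^*10^*,\qquad H_3=0^*10^*1^*,\qquad Q=0^*1^*01^*0^*.$$
A product in $H_1$ is offered in two arbitrary periods. A product in $H_2$ is offered from the start, sells out, and later returns for one period. The family $H_3$ is the time reversal of $H_2$. A product in $Q$ has one selling window, interrupted for one period.

**Theorem 3.1.** *Let $L$ be a regime, and consider $L$-instances.*

*(i) If $L$ contains none of $H_1,H_2,H_3,Q$ as a subset, then (1) is solvable in time $N^{O(1)}$, and $\operatorname{xc}(X)\le N^{O(1)}$.*

*(ii) If $L$ contains $Q$ but none of $H_1,H_2,H_3$, then (1) is solvable in time $N^{O(\log N)}$, and $\operatorname{xc}(X)\le N^{O(\log N)}$. Under ETH, no algorithm takes time $N^{o(\log N)}$. Unconditionally, there are arbitrarily large instances with $\operatorname{xc}(X)\ge N^{\Omega(\log N)}$.*

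*(iii) If $L$ contains one of $H_1,H_2,H_3$, then (1) is NP-hard, and there are arbitrarily large instances with $\operatorname{xc}(X)\ge2^{N^{\Omega(1)}}$.*

**Example 3.2.** Fix $k\ge1$. The following cases can be read off from Theorem 3.1.

| Rule for each product | Case |
|---|---|
| One selling window | (i) |
| Always offered, apart from one stock-out of any length | (i) |
| Launched in period 1 and withdrawn at any time, with at most $k$ stock-out periods | (i) |
| Any one of the three rules above | (i) |
| One selling window, with at most $k$ stock-out periods | (ii) |
| One selling window, with at most one stock-out of any length | (iii) |
| Offered in at most two periods | (iii) |

Thus staggered launches and short stock-outs are each polynomial on their own, but a product that combines them leads to case (ii). ∎

The trichotomy carries over from the subproblem to estimation itself.

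**Corollary 3.3.** *The estimation problem $\min_{x\in X}\|x-p\|_1$ can be written as an LP in time $N^{O(1)}$ in case (i), and in time $N^{O(\log N)}$ in case (ii). Deciding whether $p\in X$ is NP-hard under Turing reductions in case (iii). In case (ii), under ETH, it cannot be decided in time $z^{o(\log z)}$, where $z$ is the input length.*

Maximum likelihood estimation is a convex program over the same linear constraints. The upper bounds also apply to the ranking step in each iteration of the dynamic method of [10, Section 4].

## 4 Availability Structures Admitting Efficient Algorithms

### 4.1 Window Case

We begin with the case in which every $T_i$ is an interval. Write $(\alpha,\beta)=\{j:\alpha<j<\beta\}$. Set $\mathcal V(\alpha,\alpha+1)=0$, and for $\beta>\alpha+1$ define
$$\begin{aligned}
\mathcal V(\alpha,\beta)&=\max_{i:\,T_i\subseteq(\alpha,\beta)}\ \max_{j\in T_i}\ \{\mathcal V_i(\alpha,j)+\mathcal V(j,\beta)\},\\
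\mathcal V_i(\alpha,j)&=y_{ij}+\max\Big\{\mathcal V(\alpha,j),\ \max_{j'\in T_i,\ j'<j}\{\mathcal V_i(\alpha,j')+\mathcal V(j',j)\}\Big\}.
\end{aligned}\tag{2}$$
An empty maximum is $-\infty$.

**Theorem 4.1.** *If every $T_i$ is an interval, then the value of (1) is $\mathcal V(0,m+1)$, and it can be computed in time $O(m^2N)$.*

The recursion cuts the time line at the periods that choose the least preferred of the chosen items. No better chosen item can reach across such a period. This fails once stock-outs are allowed, since a better item may be out of stock exactly there.

### 4.2 General Case

For $k\ge1$, let $M=\{k+1,\dots,m-k\}$. We call a set $T\subseteq[m]$

- *anchored* if it is obtained from the union of a prefix and a suffix of $[m]$, either possibly empty, by removing at most $k$ periods;
- *solid* if it contains every period $s$ for which there are $j,j'\in T\cap M$ with $j<s-k$ and $j'>s+k$;
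- *gapped* if it misses at most $k$ periods between any two elements of $T\cap M$.

**Condition 4.1.** Every $T_i$ is anchored or solid.

**Condition 4.2.** Every $T_i$ is anchored or gapped.

**Lemma 4.2.** *If $L$ contains none of $H_1,H_2,H_3$, then there is a $k$ for which all $L$-instances satisfy Condition 4.2. If $L$ does not contain $Q$ either, then the same holds for Condition 4.1.*

Our next step is to replace rankings by pairwise constraints between periods. A *label* is a pair $\ell=(\tau,i)\in[n]^2$, read as "item $i$ in position $\tau$". We order labels lexicographically and write $T_\ell=T_i$. An *option* is a pair $(j,\ell)$ with $j\in T_\ell$.

Options $(j,\ell)$ and $(j',\ell')$ with $\ell<\ell'$ *conflict* if $j'\in T_\ell$. Options with equal labels never conflict. Note that different options for the same period always conflict. A *valid labeling* $f$ selects an option $(j,f(j))$ for every period, with no two in conflict.

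**Lemma 4.3.** *An assignment of items to periods arises from a ranking if and only if it arises from a valid labeling.*

We will build valid labelings by recursively splitting the set of periods. The interface between a part and its complement is recorded as follows.

**Definition 4.1** (Guard)**.** Fix a valid labeling $f$. A *guard* $G=(S,u)$ consists of a set $S$ of *marked* periods and a *cap* $u$. The cap assigns a label or $\infty$ to each period, with $f(j)\le u(j)$ for all $j\notin S$.

- $G$ *admits* an option $(j,\ell)$ if the option conflicts with no $(s,f(s))$, $s\in S$, and either $j\in S$ or $\ell\le u(j)$.
- $G$ *isolates* $J\subseteq[m]$ if, for all unmarked $j\in J$ and unmarked $j'\notin J$, every $T_i$ containing both also contains some $s\in S$ with $f(s)\ge\min\{u(j),u(j')\}$.
- A guard $(S',u')$ *refines $G$ on $J$* if $S\cap J\subseteq S'$ and $u'\le u$ on $J\setminus S'$.

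**Definition 4.2** (Guarded tree)**.** A *guarded tree* for $f$ is a rooted tree of non-empty sets of periods. Its root is $[m]$, its leaves are singletons, and every other node is partitioned by its two or more children. Each node $J$ is a union of at most two intervals and has a guard $G_J$ such that

(a) $G_J$ isolates $J$;

(b) $G_J$ refines, on $J$, the guards of the parent and the siblings of $J$.

The guard of the root has no marks and cap $\infty$. The tree has *width* at most $q$ if every guard has at most $q$ marks and its cap is a step function with at most $q$ steps. Its *degree* is the largest number of children of a node.

The tree depends on $f$, which is unknown. However, small guards can be enumerated, so it is enough to know that a tree exists.

**Theorem 4.4.** *Suppose that every valid labeling has a guarded tree of width at most $q$ and degree at most $\delta$. Then, given $q$ and $\delta$, one can solve (1) and construct an LP formulation of $X$ in time $N^{O(q\delta)}$.*

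**Lemma 4.5.** *Under Condition 4.1, every valid labeling has a guarded tree of width $O(k)$ and degree $O(k)$.*

**Lemma 4.6.** *Under Condition 4.2, every valid labeling has a guarded tree of width $O(k\log 2m)$ and degree $O(k)$.*

The logarithm has the following source. A gapped item can skip $k$ periods, so it takes $k+1$ periods with larger labels to stop it. These periods may lie far apart. We narrow such a barrier by repeated halving, and each halving costs $O(k)$ marks.

## 5 Lower Bounds

### 5.1 Single Stock-Out Case

We show that the logarithm in Lemma 4.6 is unavoidable. Let $r\ge2$, and let relations $R_{st}\subseteq[d]^2$ be given for $0\le s<t<r$. A *solution* is a vector $(x_0,\dots,x_{r-1})\in[d]^r$ with $(x_s,x_t)\in R_{st}$ for all $s<t$. We encode each variable by a chain of overlapping products. Stock-outs let one chain read the value of another.

*Periods.* The periods are the pairs $(b,v)\in[3^r-1]\times[d]$ in lexicographic order. We call $b$ a *block*. Its *layer* is the exponent of 3 in $b$, so layer $s$ consists of the blocks
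$$3^s\cdot\{1,2,4,5,7,8,\dots,3^{r-s}-1\}.$$
Let $b^-$ and $b^+$ be the previous and next blocks in the layer of $b$, and call $b$ *inner* if both exist. For inner $b$, exactly one block of a higher layer lies between $b^-$ and $b^+$. We denote it by $\pi(b)$. If $b$ is first or last in its layer, no block of a higher layer lies between $b$ and its only neighbor.

*Products.* A non-inner block $b$ has a product $[b,v]$ for each $v\in[d]$. An inner block has a product $[b,v,h]$ for each $v,h\in[d]$. The *home* of such a product is the period $(b,v)$. Its selling window

- starts just after $(b^-,v)$, or at $(b,1)$ if $b$ is first in its layer;
- ends at $(b^+,d)$, or at $(b,d)$ if $b$ is last in its layer.

The product $[b,v,h]$ is out of stock in the single period $(\pi(b),h)$.

*Relations.* For $s<t$, the block $b_{st}=3^s+3^t$ is inner, lies in layer $s$, and has $\pi(b_{st})=3^t$. In this block we keep only the products $[b_{st},v,h]$ with $(v,h)\in R_{st}$.

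*Scores.* Let $W=rd+1$. A product chosen at its home $(b,v)$ scores $W+v$ if $b$ is first in its layer, $W-v$ if $b$ is last, and $W$ otherwise. All other scores are zero.

**Lemma 5.1.** *Every ranking has value at most $W(3^r-1)$. If a ranking attains this value, then there is a solution $x$ such that, for all $s<t$, the only product of block $b_{st}$ chosen at its home is $[b_{st},x_s,x_t]$. Every solution arises in this way from a ranking that attains the value.*

The instance has size $2^{O(r)}d^{O(1)}$. Taking $d=2^{\Theta(r)}$ therefore encodes $\Theta(\log^2N)$ interacting bits.

**Theorem 5.2.** *Let $L\supseteq Q$ be a regime. Under ETH, (1) cannot be solved on $L$-instances in time $N^{o(\log N)}$, even with polynomially bounded integer scores. Unconditionally, there are arbitrarily large $L$-instances with $\operatorname{xc}(X)\ge N^{\Omega(\log N)}$.*

### 5.2 NP-Hardness

As in [18], we reduce from the stable set problem. One construction serves all three families.

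**Theorem 5.3.** *If $L$ contains $H_1$, $H_2$ or $H_3$, then (1) is NP-hard on $L$-instances with 0-1 scores, and there are arbitrarily large $L$-instances with $\operatorname{xc}(X)\ge2^{N^{\Omega(1)}}$.*

## 6 Conclusion and Future Directions

We classified the combinatorial subproblem of non-parametric choice estimation, and the LP size of the choice polytope, over all availability regimes. Selling windows are tractable and long stock-outs within them are NP-hard. Short stock-outs within them give an intermediate case with tight quasi-polynomial bounds.

Several questions remain. The exponent in Theorem 4.4 is large, and it would be useful to extend the fast recursion (2) to all regimes of case (i). Our lower bounds concern exact optimization and exact fit, so case (ii) may admit a polynomial-time approximation scheme. Finally, a regime restricts each product separately. Joint restrictions, such as the laminar structure treated in [12], lie outside our classification.

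## A Proofs

*Proof of Theorem 3.1.* The upper bounds follow from Lemma 4.2, Lemmas 4.5 and 4.6, and Theorem 4.4. The lower bounds are Theorems 5.2 and 5.3. □

*Proof of Corollary 3.3.* The upper bounds use the LP of Theorem 4.4. For the lower bounds we reduce (1) to membership in $X$, as is done for binary menus in [2].

First merge repeated assortments and add their scores. This deletes periods, so the result is still an $L$-instance. Then drop the no-buy coordinates, which are determined by the others.

A uniformly random ranking gives $\mathbb P[i\mid\mathcal A]=1/|\mathcal A|$ and makes every sum in (F3) at least $1/n!$. Perturb the remaining coordinates of $X$ by at most $\rho=1/(n2^nn!)$ each, and keep the uniform probabilities on sets that are never offered. Each probability changes by at most $n\rho$, so every sum in (F3) stays non-negative.

Hence $X$ contains a known ball of radius $\rho$, and it lies in the unit cube. By (F4), the value of (1) for integer scores can be found with polynomially many membership queries of polynomial length. Now apply Theorems 5.2 and 5.3. □

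*Proof of Theorem 4.1.* We show by induction on $\beta-\alpha$ that $\mathcal V(\alpha,\beta)$ is the best score on $(\alpha,\beta)$ of a ranking of the items with $T_i\subseteq(\alpha,\beta)$. This score is $-\infty$ if those items do not cover $(\alpha,\beta)$. Unfolding (2) gives
$$\mathcal V(\alpha,\beta)=\max\Big\{\sum_{s=1}^{e}y_{ij_s}+\sum_{s=0}^{e}\mathcal V(j_s,j_{s+1})\Big\},$$
where $T_i\subseteq(\alpha,\beta)$, $e\ge1$, $\alpha=j_0<\dots<j_{e+1}=\beta$ and $j_1,\dots,j_e\in T_i$.

Given a ranking, let $i$ be its last chosen item, chosen in periods $j_1,\dots,j_e$. Every other chosen item precedes $i$, so its window avoids these periods and lies in one gap $(j_s,j_{s+1})$. The score is therefore at most the maximum above.

Conversely, take any finite term. Different gaps contain the windows of disjoint sets of items, and none contains $T_i$. Concatenate optimal rankings for the gaps, followed by $i$ and then the remaining items. This ranking attains the term.

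There are $O(mN)$ values $\mathcal V_i(\alpha,j)$, each computed in time $O(m)$. There are $O(m^2)$ values $\mathcal V(\alpha,\beta)$, each computed in time $O(N)$. □

*Proof of Lemma 4.2.* Each word in one of the four families is a subsequence of the word obtained by replacing every star with a large exponent. Since $L$ is closed under deletion, there is an $h\ge1$ such that no word of $L$ has any of
$$0^h10^h10^h,\qquad1^h0^h10^h,\qquad0^h10^h1^h\tag{3}$$
as a subsequence. If $Q\not\subseteq L$, we choose $h$ so that $0^h1^h01^h0^h$ is excluded too. Let $k=4h$. The no-buy option is anchored. Consider a product with availability set $T$.

Suppose first that each 1 in its history has fewer than $2h$ zeros on at least one side. Take the longest prefix and the longest suffix with fewer than $2h$ zeros each. Their union contains $T$ and fewer than $4h$ other periods, so $T$ is anchored.

Otherwise, some $j^*\in T$ has at least $2h$ zeros on each side. We claim that every $j\in T\cap M$ has at least $h$ zeros on each side. If $j$ had fewer than $h$ zeros on its left, then the first $4h$ letters would contain fewer than $h$ zeros and at least $h$ ones. More than $h$ zeros would lie between these letters and $j^*$, which gives the second word in (3). The right side is symmetric.

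By this claim and the first word in (3), fewer than $h$ zeros lie between any two elements of $T\cap M$. Hence $T$ is gapped.

Finally, suppose that $T$ is not solid, as witnessed by $j,j'\in T\cap M$ and $s\notin T$. At least $4h$ letters lie between $j$ and $s$, and fewer than $h$ of them are zeros. The same holds between $s$ and $j'$. Together with the claim, this gives the subsequence $0^h1^h01^h0^h$, which is impossible if $Q\not\subseteq L$. □

*Proof of Lemma 4.3.* Given $\sigma$, label each period by $(\sigma(i),i)$, where $i$ is the item chosen there. A conflict would mean that some period offers an item ranked before its chosen one. So the labeling is valid.

Conversely, in a valid labeling no item appears in two different labels, since the corresponding options would conflict. Rank the items that appear in increasing order of their labels, and put the other items last. If period $j$ offered an item ranked before the item of $f(j)$, then any option selected with that item would conflict with $(j,f(j))$. □

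Two lemmas prepare the proof of Theorem 4.4. In both, all guards refer to one valid labeling $f$. Every guard admits all options $(j,f(j))$, and it admits no other option in a marked period.

**Lemma A.1.** *Let $G$ isolate $J$. If $G$ admits $(j,\ell)$ and $(j',\ell')$, and exactly one of $j,j'$ lies in $J$, then these options do not conflict.*

*Proof.* If $j$ is marked, then $\ell=f(j)$, and the claim holds because $(j',\ell')$ is admitted. The same applies if $j'$ is marked.

So let both be unmarked, and suppose that the options conflict, say $\ell<\ell'$ and $j'\in T_\ell$. Then $T_\ell$ contains $j$ and $j'$, so it contains a marked period $s$ with
$$f(s)\ge\min\{u(j),u(j')\}\ge\ell.$$
If $f(s)>\ell$, then $(s,f(s))$ conflicts with $(j,\ell)$. If $f(s)=\ell$, then it conflicts with $(j',\ell')$. Both cases contradict admission. □

**Lemma A.2.** *If $G'$ isolates $J$ and refines $G$ on $J$, then every option $(j,\ell)$ with $j\in J$ that is admitted by $G'$ is admitted by $G$.*

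*Proof.* Write $G=(S,u)$ and $G'=(S',u')$. If $j\in S'$, then $\ell=f(j)$ and we are done. Otherwise $\ell\le u'(j)\le u(j)$.

It remains to show that $(j,\ell)$ does not conflict with $(s,f(s))$ for $s\in S$. If $s\in J$, this holds because $s\in S'$. If $s\notin J$, it follows from Lemma A.1 applied to $G'$. □

*Proof of Theorem 4.4.* Choose a non-empty union $J$ of at most two intervals, at most $q$ marked periods with a label for each, and a cap with at most $q$ steps. The admission rule of Definition 4.1 uses only these data, so it defines a set $B$ of options on $J$. Call $(J,B)$ a *box*. There are $N^{O(q)}$ boxes. The *full box* consists of $[m]$ and all options.

If $|J|=1$, a *rule* for $(J,B)$ selects one option in $B$. If $|J|\ge2$, a rule lists between 2 and $\delta$ boxes $(J_e,B_e)$ such that

- the sets $J_e$ partition $J$;
- $B_e\subseteq B$ for every $e$;
- options from different sets $B_e$ never conflict.

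All rules can be enumerated in time $N^{O(q\delta)}$. A *derivation* applies a rule to the full box, and then recursively to every box listed.

Every derivation yields a valid labeling. Indeed, any two periods are sent to different boxes by some rule, and their final options belong to those boxes.

Conversely, let $f$ be valid and take its guarded tree. For each node $J$, let $B_J$ be the set of options on $J$ admitted by $G_J$. The root gives the full box. By Lemma A.2, the options in $B_J$ are admitted by the guards of the parent and the siblings of $J$. Hence they belong to the parent's box and, by Lemma A.1, conflict with no option in a sibling's box. So the children of each node form a rule. Selecting $(j,f(j))$ at each leaf gives a derivation of $f$.

By Lemma 4.3, derivations therefore produce exactly the vectors $a(\sigma)$. A derivation of maximum score is found by dynamic programming over boxes in order of increasing $|J|$.

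For the LP we follow [15]. Give each rule a non-negative variable. For each box, require that the variables of its rules sum to the total of the variables of the rules that list it, or to 1 for the full box. Let $x_{ij}$ be the total of the variables of the rules that select an option with period $j$ and item $i$.

Each derivation gives a feasible 0-1 point, so the projection contains $X$. Conversely, given a feasible point, draw a random derivation by choosing, at each box reached, a rule with probability proportional to its variable. By induction on decreasing $|J|$, each rule is used with probability equal to its variable. Thus $x$ is an average of vectors $a(\sigma)$, and $x\in X$. □

The proofs of Lemmas 4.5 and 4.6 share the following setup.

Fix a valid labeling $f$. A singleton node $\{j\}$ is always a leaf, and its guard marks $j$ and has cap $\infty$. This guard satisfies (a) and (b), and every guard refines it on a set avoiding $j$. Singletons thus need no further checking. If $m\le4k+1$, the singletons alone give the required tree. So we assume $|M|\ge2k+2$.

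The children of the root are $M$ and the $2k$ remaining singletons. The guard of $M$ marks $[m]\setminus M$ and has cap $\infty$, so it satisfies (a) and (b). All non-singleton nodes below $M$ also mark $[m]\setminus M$. Isolation therefore only concerns pairs of periods in $M$.

Arrange $M$ on a circle by making its two ends adjacent. List its periods as $z_1,z_2,\dots$ in non-increasing order of label, and *reveal* $z_t$ at time $t$. Each construction declares certain periods to be *pivots*, one at a time. An *arc* $(\alpha,\beta)$ consists of the periods strictly between two cyclically consecutive pivots.

The first pivot $\alpha$ splits $M$ into $\{\alpha\}$ and the arc $(\alpha,\alpha)=M\setminus\{\alpha\}$. This arc satisfies (b) with any guard. A later pivot $\gamma\in(\alpha,\beta)$ splits that arc into $(\alpha,\gamma)$, $\{\gamma\}$ and $(\gamma,\beta)$. Empty arcs are dropped, and leaves are not split again. The arcs that remain at the end are split into singletons. It remains to specify the pivots and the guards of the arcs.

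*Proof of Lemma 4.5.* A revealed period becomes a pivot once at least $k$ revealed periods lie on each side of it in the linear order. At time $t\ge2k+1$ there are exactly $t-2k$ pivots, so they appear one at a time. Only $2k$ periods of $M$ never become pivots, so the degree is $O(k)$.

Let the arc $J=(\alpha,\beta)$ be created at time $t$. Within $M$, its guard marks

- the $k+1$ leftmost and the $k+1$ rightmost periods revealed by time $t$;
- all periods within distance $k$ of $\alpha$ or $\beta$ along the circle.

The cap is $f(z_t)$ on $J$ and $\infty$ elsewhere. Every revealed period in $J$ is a non-pivot, and so is marked. Hence this is a guard, and the width is $O(k)$.

*Isolation.* Let $j\in J$ and $j'\notin J$ be unmarked, with $j,j'\in T_i$. It suffices to find a marked period of $T_i$ revealed by time $t$, since its label is at least $f(z_t)=u(j)$.

Suppose $T_i$ is solid. The linear interval between $j$ and $j'$ contains $\alpha$ or $\beta$. This pivot is at distance more than $k$ from both $j$ and $j'$, so it lies in $T_i$.

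Suppose $T_i$ is anchored. At time $t$, the periods of $M$ that lie to the left of all pivots or to the right of all pivots form a single arc. Hence one of $j,j'$ lies weakly between the leftmost and the rightmost pivot. That period belongs to the prefix or the suffix defining $T_i$, say the prefix. The prefix then contains the $k+1$ leftmost revealed periods, the last of which is the leftmost pivot. At least one of them lies in $T_i$.

*Refinement.* Let $(\alpha,\beta)$ be split by $\gamma$ at time $t$. By symmetry it suffices to consider $J=(\alpha,\gamma)$. A period of $J$ marked by the parent or by the sibling $(\gamma,\beta)$ is either revealed by time $t$ or within distance $k$ of $\alpha$, $\gamma$ or $\beta$. In the second case it is within distance $k$ of $\alpha$ or $\gamma$. In both cases $G_J$ marks it. On $J$, the caps of the parent and the sibling are at least $f(z_t)$. This proves (b). □

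*Proof of Lemma 4.6.* We maintain a partition of $M$ into intervals called *cells*, starting from the single cell $M$. As soon as a cell contains $2k+2$ revealed periods, we cut it into two cells containing $k+1$ revealed periods each. The state at time $t$ means the state after any cut made at that time.

Cells are grouped into *chains*, the first of which starts with $M$. When a cell is cut, its shorter part continues its chain and the other part starts a new chain. Ties are broken arbitrarily. Each chain is a nested sequence of at most $1+\log_2m$ cells. Its last cell is never cut, so it has at most $2k+1$ periods.

Choose one period in the last cell of each chain, and declare it a pivot at the time the chain starts. At every time, each current cell then contains exactly one pivot. Each current arc $(\alpha,\beta)$ is therefore covered by the current cells of $\alpha$ and $\beta$. In particular, the final arcs have at most $4k$ periods, and the degree is $O(k)$.

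For a pivot $\alpha$, define a guard $F_\alpha$ as follows. For each cell $I$ of its chain that is cut, say at time $t_I$, mark the $2k+2$ periods of $I$ revealed by that time. Also mark the entire last cell. The cap at $j$ is the minimum of $f(z_{t_I})$ over the cut cells $I$ of the chain that contain $j$, or $\infty$ if there are none. An unmarked period of $I$ is revealed after time $t_I$, so $F_\alpha$ is a guard.

The guard of $J=(\alpha,\beta)$ marks $[m]\setminus M$ and all periods marked by $F_\alpha$ or $F_\beta$. Its cap $u$ is the minimum of their two caps. The width is $O(k\log2m)$. If $J$ is created at time $t$, then the two cells covering it are cut later or never. This gives
$$\begin{gathered}\text{every period of $J$ revealed by time $t$ is marked by $G_J$,}\\ \text{and }u(j)\le f(z_t)\text{ for every unmarked }j\in J.\end{gathered}\tag{4}$$

*Isolation.* Let $j\in J$ and $j'\notin J$ be unmarked, with $j,j'\in T_i$. Removing $j$ and $j'$ from the circle leaves two stretches. One of them, say $\Gamma$, contains at most $k$ periods outside $T_i$. Indeed, if $T_i$ is gapped, take the linear interval between $j$ and $j'$. If $T_i$ is anchored, take the same interval when $j,j'$ both lie in its prefix or both lie in its suffix, and take the other stretch otherwise.

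The stretch $\Gamma$ contains $\alpha$ or $\beta$, say $\alpha$. Let $I$ be the first cell in the chain of $\alpha$ that contains neither $j$ nor $j'$. It exists because the last cell is entirely marked. Since $I$ is an interval containing $\alpha$, we have $I\subseteq\Gamma$.

As $I\ne M$, this cell was created by a cut at some time $t'$. It then contained $k+1$ revealed periods. They are all marked by $F_\alpha$ and have labels at least $f(z_{t'})$. At least one of them lies in $T_i$.

It remains to check that $\min\{u(j),u(j')\}\le f(z_{t'})$. If $I$ starts its chain, then $t'\le t$, and (4) gives $u(j)\le f(z_t)\le f(z_{t'})$. Otherwise the preceding cell of the chain was cut at time $t'$ and contains $j$ or $j'$. That period has cap at most $f(z_{t'})$.

*Refinement.* Let $(\alpha,\beta)$ be split by $\gamma$ at time $t$. By symmetry it suffices to consider $J=(\alpha,\gamma)$. The guards of its parent and sibling are built from $F_\alpha$, $F_\gamma$ and $F_\beta$, and $G_J$ already includes the first two. So we only need to show that $G_J$ refines $F_\beta$ on $J$ when $\beta\ne\alpha$.

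At time $t$, the cell of $\beta$ is disjoint from the cells of $\alpha$ and $\gamma$, and hence from $J$. So every cell in the chain of $\beta$ that meets $J$ has been cut by time $t$. It follows that the marks of $F_\beta$ in $J$ are revealed by time $t$, and that its cap on $J$ is at least $f(z_t)$. Now (4) gives (b). □

*Proof of Lemma 5.1.* Fix a ranking, and call a product *active* if it is chosen at its home. We use the following fact repeatedly:
$$\text{two distinct active products cannot each be offered at the other's home.}\tag{5}$$
Otherwise each would be ranked before the other.

Every product of block $b$ is offered throughout block $b$. By (5), each block has at most one active product. If some block has none, the value is at most $W(3^r-2)+rd<W(3^r-1)$.

Suppose now that each block $b$ has an active product, with home $(b,v_b)$. The active product of $b^-$ is offered throughout block $b$. By (5), the active product of $b$ is not offered in period $(b^-,v_{b^-})$, which means that $v_{b^-}\le v_b$. So the values $v_b$ are non-decreasing along each layer. The total score is $W(3^r-1)$ plus the sum, over layers, of the first value minus the last. It is thus at most $W(3^r-1)$, with equality exactly when $v_b$ is a constant $x_s$ on each layer $s$.

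Assume equality, let $s<t$, and let $[b_{st},x_s,h]$ be the active product of $b_{st}$. The block $3^t$ is first in its layer, so its active product is offered throughout the blocks from $3^t$ to $2\cdot3^t$. These include $b_{st}$. By (5), $[b_{st},x_s,h]$ is not offered in period $(3^t,x_t)$. This period lies in its window, so $h=x_t$. Hence $(x_s,x_t)\in R_{st}$, and $x$ is a solution.

Conversely, let $x$ be a solution. For each block $b$, say in layer $s$, select its product with $v=x_s$. If $b$ is inner, take $h=x_t$, where $t$ is the layer of $\pi(b)$. These products exist because $x$ is a solution. Rank them by increasing layer, and within a layer by decreasing block. Rank all other items after them.

Consider the home $(b,x_s)$ of a selected product, and an earlier product in the ranking, belonging to block $b'$. If $b'$ is in the same layer, then $b'>b$, and the window of that product starts after $(b,x_s)$. If $b'$ is in a lower layer and the window meets block $b$, then $b=\pi(b')$, and the product is out of stock exactly in $(b,x_s)$. So every selected product is active, and the value is $W(3^r-1)$. □

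*Proof of Theorem 5.2.* Each history in the construction is a subsequence of a word of $Q$, so we have an $L$-instance. It has $m\le3^rd$ and $n\le3^rd^2+1$, and its scores are integers of magnitude $O(rd)$.

Given a graph, pad it to $r^2$ vertices and divide them into $r$ groups of size $r$. Let $d=3^r$, and identify $[d]$ with the assignments of three colors to a group. Let $R_{st}$ consist of the pairs that properly color the subgraph induced by groups $s$ and $t$. Solutions are then exactly the proper 3-colorings, and $N=2^{O(r)}$. By Lemma 5.1, an $N^{o(\log N)}$ algorithm for (1) would decide 3-colorability in time $2^{o(r^2)}$. This contradicts (F1).

For the second claim, let $d=2^r$, identify $[d]$ with $\{0,1\}^r$, and let every $R_{st}$ be the full relation. By Lemma 5.1, the points of $X$ with score $W(3^r-1)$ form a face. At each vertex of this face, the coordinate of $[b_{st},v,h]$ at its home is the indicator of $(x_s,x_t)=(v,h)$ for some $x\in[d]^r$. Every $x$ occurs.

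Let $\xi\in\{0,1\}^{r^2}$ be the concatenation of $x_0,\dots,x_{r-1}$. Each entry of $\xi\xi^\top$ is a fixed sum of these coordinates. The face therefore maps linearly onto the correlation polytope. By (F2),
$$\operatorname{xc}(X)\ge1.5^{r^2}=N^{\Omega(\log N)}.\qquad\square$$

*Proof of Theorem 5.3.* Let $(V,E)$ be a graph, which we may assume has no isolated vertices. The periods are the edges, in any order, followed by the vertices. For each edge $e$ and endpoint $v\in e$, create a product $[e,v]$.

For $H_1$, offer $[e,v]$ in periods $e$ and $v$. For $H_2$, offer it in period $v$ and in all edge periods up to and including $e$. For $H_3$, reverse time in the construction for $H_2$. The product $[e,v]$ scores 1 in period $e$, and the no-buy option scores 1 in each vertex period. All other scores are zero.

Given a ranking, let $U$ be the set of vertex periods that choose the no-buy option. For $v\in U$, every product $[e,v]$ is ranked after the no-buy option, and so is never chosen. Hence each edge with both ends in $U$ scores zero. If there are $c$ such edges, the value is at most $|E|+|U|-c$. Moreover, $U$ contains a stable set of size at least $|U|-c$.

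Conversely, let $U$ be stable. Rank the products $[e,v]$ with $v\notin U$ in the chosen order of the edges, then the no-buy option, and then the rest. Every edge period scores 1. The vertex periods that choose the no-buy option are exactly those in $U$. So the optimum is $|E|$ plus the stability number, which proves NP-hardness.

Finally, consider the face of $X$ on which every edge period has score 1. The two preceding paragraphs show that its projection onto the no-buy coordinates of the vertex periods is the stable set polytope. Since $N=O(|V|^4)$, (F2) gives instances with $\operatorname{xc}(X)\ge2^{N^{\Omega(1)}}$. □
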